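\documentclass[a4paper]{amsart}
\usepackage{times}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SetS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Adaptive min-sum covering]{Adaptive min-sum covering with general
requirements and hidden types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an adaptive version of generalized min-sum set cover. Every element
reveals a random outcome when it is scheduled, the outcomes follow a mixture of
$N$ explicitly given product distributions, and the covering requirements are
monotone conditions on the observed outcomes. Suppose that every requirement has
an efficiently separable linear relaxation on which independent rounding
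succeeds after scaling by a factor $L\geq1$. We give a randomized
polynomial-time policy whose expected cost is within $O(L+\log N)$ of that of an
optimal adaptive policy. For monotone submodular requirements with gap
$\varepsilon$ we obtain $O(\log(2N/\varepsilon))$. Consequences include a
guarantee of $O(1+\log N)$ for cardinality and knapsack requirements, an
asymptotically optimal $O(\log N)$ for identifying a hypothesis with certainty
under any amount of independent noise, and an adaptive $O(d)$-approximation for
the explainable evaluation of an intersection of $d$ halfspaces on independent
variables.
\end{abstract}

\maketitle

\section{Introduction}

The generalized min-sum set cover problem asks for an ordering of a universe $U$
of $n$ elements that serves a collection $\SetS$ of $m$ users. User $S$ is
satisfied once $K(S)$ elements of a given subset have appeared, and the average
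position at which the users are satisfied is to be minimized. In this paper we
let the ordering react to what happens along the way, and we allow much more
general requirements.

Every element $e$ has a cost $c_e>0$ and a random outcome in a finite set
$\Omega$. \emph{Probing} $e$ costs $c_e$ and reveals its outcome; an element can
be probed only once. An \emph{observation} is a pair $(e,\omega)\in
U\times\Omega$, and a \emph{record} is a set of observations with at most one
per element. The \emph{requirement} of user $S$ is an upward closed family of
records, which are said to \emph{cover} $S$. We assume that coverage can be
tested in polynomial time. Each user also has one of $N$ \emph{types}
$\theta(S)$. A single user $S$ is drawn with probability $w_S$. Given $S$, the
outcomes are independent, and that of $e$ has distribution $p_e^{\theta(S)}$.
All these probabilities are listed in the input, but $S$ and its type are
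hidden. A \emph{policy} probes elements one at a time, based on what it has
seen. It is stopped when its record covers $S$ or all elements have been probed.
The goal is to minimize the expected total cost, and performance guarantees
refer to an optimal policy. Unit costs and deterministic outcomes with $N=1$
give back the original problem, while $m=1$ gives stochastic minimum-cost
covering.

The deterministic problem is due to Azar, Gamzu, and Yin \cite{AGY09}. Bansal,
Gupta, and Krishnaswamy \cite{BGK10} found the first constant guarantee, and
Skutella and Williamson \cite{SW11} lowered it from 485 to 28. After further
improvements \cite{ISZ14,BBFT21,BZ26}, Sheng, Xu, and Zhang \cite{SXZ27} reached
the factor 4, which is best possible unless $\mathrm P=\mathrm{NP}$
\cite{FLT04}. The adaptive problem has mainly been approached through
submodularity. Here $S$ is covered when a monotone submodular function $f_S$
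with values in $[0,1]$ reaches~$1$, and the \emph{gap} $\varepsilon$ is such
that all other values are at most $1-\varepsilon$. For $N=1$, Im, Nagarajan, and
van der Zwaan \cite{INZ16} obtain $O(\log(1/\varepsilon))$, which is
$O(\log\max_S K(S))$ for cardinality requirements. If every user is a type of
its own and determines all outcomes, Navidi, Kambadur, and Nagarajan
\cite{NKN20} obtain $O(\log(N/\varepsilon))$. Jia, Navidi, Nagarajan, and Ravi
\cite{JNNR24} allow some of these outcomes to be random. Their general guarantee
has an additional term proportional to the maximum number of random outcomes per
type or per element, whichever is smaller. Chawla, Gergatsouli, McMahan, and
Tzamos \cite{CGMT23} treat the related Pandora's box problem for mixtures of
product distributions, under a separation assumption and in time exponential
in~$N$.

We show that the rounding property behind \cite{BGK10,SW11} is all that is
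needed in the adaptive setting. For a record $A$, let $U_A$ be the set of
elements that do not occur in it. A \emph{relaxation} of a requirement $S$
specifies, for every record $A$ that does not cover $S$, a polyhedron
$P_{S,A}\subseteq\mathbb R_{\geq0}^{U_A\times\Omega}$. It is described by
inequalities $a\cdot z\geq1$, where $a\geq0$ has polynomial encoding length.
These must be \emph{valid}: we need $\sum_{(e,\omega)\in B}a_{e,\omega}\geq1$
for every record $B$ on $U_A$ such that $A\cup B$ covers $S$. We also require a
polynomial-time separation algorithm for $P_{S,A}$, given $S$ and $A$. For
$L\geq1$, we call the relaxation \emph{$L$-roundable} if the following holds for
all such $A$ and all $z\in P_{S,A}$ with $L\sum_\omega z_{e,\omega}\leq1$ for
every $e$.
\begin{quote}
Independently for each $e\in U_A$, choose at most one observation, taking
$(e,\omega)$ with probability $Lz_{e,\omega}$. Then $A$ and the chosen
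observations cover $S$ with probability at least $7/8$.
\end{quote}
This definition mentions neither types nor policies. If each element has only
one useful outcome, it describes ordinary randomized rounding for a single
deterministic requirement.

Our main result, Theorem~\ref{thm:main}, is a guarantee of $O(L+\log N)$
whenever all requirements come with $L$-roundable relaxations. Nothing further
is assumed about the distributions. For cardinality and knapsack requirements
the guarantee is $O(1+\log N)$. This removes the dependence on $K(S)$ from the
bounds of \cite{INZ16,NKN20}, and it is a constant for one type. For identifying
one of $N$ hypotheses with certainty from noisy tests we get $O(\log N)$,
without the noise term of \cite{JNNR24}. This is optimal up to a constant unless
$\mathrm P=\mathrm{NP}$, even without noise \cite{CPRAM11}. For the explainable
evaluation of an intersection of $d$ halfspaces with one type we get $O(d)$. The
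best bound we know of is the $O(d^2\log d)$ of Ghuge, Gupta, and Nagarajan
\cite{GGN}, whose policy is non-adaptive. Finally, Theorem~\ref{thm:sub} gives
$O(\log(2N/\varepsilon))$ for all monotone submodular requirements, which
contains the bounds of \cite{INZ16,NKN20} up to constant factors. Our constants
are large. We do not know whether the factor 4 can be reached for cardinality
requirements and one type, nor whether the term $\log N$ is needed for these
requirements.

Let us recall the algorithm of Skutella and Williamson and see what goes wrong
here. They solve one linear program with knapsack cover inequalities
\cite{CFLP00}, scale the solution by a factor $Q$, repeat it at geometrically
increasing times, and round each element independently. An element whose scaled
value reaches $1$ is taken with certainty. The knapsack cover inequality for the
set of these elements shows that the others have enough mass, and a Chernoff
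bound applies. With random outcomes, we do not know what the certain elements
contribute until we have probed them, and the answer may call for an entirely
different fractional solution. In fact no fixed ordering is good, as in
stochastic set cover \cite{GV06}. Take $m$ equally likely users with $K(S)=1$,
an element of cost $1$ that satisfies all but one uniformly random user, and a
private element of cost $m$ for each user. A policy achieves expected cost $2$,
whereas every ordering costs at least $(m+1)/2$. Hidden types cause a second
difficulty. The decision of an optimal policy to probe $e$ is then correlated
with the outcome of $e$, so its probing probabilities need not satisfy the
natural linear constraints.

We use one idea for each difficulty. First, we forbid certain elements by adding
the constraints $Qx_e\leq1$ to the linear program. This may raise its value far
above the optimum, but the dual multipliers of the new constraints then point to
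elements that the optimal policy uses often. We toss a coin between rounding the
primal solution and paying toward these elements. The bias is chosen so that the
possible losses of the two moves cancel, whatever the optimal policy is. Second,
we begin by probing all elements that give much information about the type per
unit of cost. Once none is left, no cheap policy is likely to double the
posterior probability of the true type, and the linear constraints hold up to a
factor of~$2$ and a small additive error.

The payments follow the local ratio technique \cite{BE85}, whose primal-dual
form was used adaptively by Deshpande, Hellerstein, and Kletenik \cite{DHK16}.
For independent outcomes, linear constraints on probing probabilities appear in
\cite{GV06,AAK19}. Spending entropy to remove correlations is familiar from
\cite{Mon08,RT12}, and phases of doubling length are used in
\cite{BGK10,INZ16}.

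\section{The Algorithm and Analysis}\label{sec:alg}

We discard users who are covered by the empty record, and we scale the costs so
that the smallest is $2$. Fix an optimal policy. We may assume that it is
deterministic and would go on to probe all of $U$ if it were not stopped. Let
$C^*\geq2$ be the cost that it incurs on the same user and outcomes as our
algorithm, so that $OPT=\E[C^*]$. Set
\[
\eta:=2^{-14},\qquad Q:=2L,\qquad \Gamma:=2Q+\frac{\ln N}{\eta}~.
\]

Our algorithm is \emph{active} as long as it has not been stopped. Consider a
moment at which it is active with record $A$, and condition on the entire
history. The user is $S$ with probability $\sigma_S$. This probability is zero
if $A$ covers $S$, and is otherwise proportional to
$w_S\prod_{(e,\omega)\in A}p_e^{\theta(S)}(\omega)$. Given $S$, the outcomes in
$U_A$ still have their original product distribution. Let
$\pi_\theta:=\sum_{S:\theta(S)=\theta}\sigma_S$; we ignore users and types of
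probability zero. For $e\in U_A$ define
\[
\bar p_e:=\sum_\theta\pi_\theta\,p_e^\theta\qquad\text{and}\qquad
I_e:=\sum_\theta\pi_\theta\,\KL(p_e^\theta\,\|\,\bar p_e)~,
\]
where $\KL$ is relative entropy with natural logarithms. Thus $I_e$ is the
mutual information between the type and the outcome of $e$. The entropy $H(\pi)$
is at most $\ln N$.

Fix a budget $t<c(U):=\sum_{e\in U}c_e$, and call $e\in U_A$ \emph{informative}
if $I_e\geq\eta\,c_e/t$. Run the optimal policy from the beginning, without
stopping it for coverage, and let $O$ be the longest initial segment of its
probes that costs at most $t$. The observations on $O$ cover the user if and
only if $C^*\leq t$. If we answer the probes outside $U_A$ from the record $A$,
this run becomes a decision tree $T$ on $U_A$. Write $e(v)$ for the element
probed at an inner node $v$. The elements on each path of $T$ cost at most $t$.

Let $P^\theta(v)$ be the probability of reaching node $v$ under type $\theta$,
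and let $P(v):=\sum_\theta\pi_\theta P^\theta(v)$. Let $B_\theta$ be the set of
topmost nodes with $P^\theta(v)>2P(v)$. We first show that these nodes are
rarely reached.

\begin{lemma}\label{lem:info}
If no element is informative, then
$\sum_\theta\pi_\theta\,P^\theta(B_\theta)\leq1/16$.
\end{lemma}

\begin{proof}
Let $P^\circ(v)$ be the probability of reaching $v$ when the outcomes are
independent with distributions $\bar p_e$. We view $P^\theta$, $P$, and
$P^\circ$ also as distributions on the leaves, and write $\TV$ for total
variation distance.

For each $\theta$, obtain a tree $T_\theta$ from $T$ by turning the topmost
nodes with $P^\theta(v)>2P^\circ(v)$ into leaves. Let $D_\theta$ be the relative
entropy of $P^\theta$ with respect to $P^\circ$ on the leaves of $T_\theta$. By
the chain rule,
\begin{align*}
D_\theta&=\sum_{v\text{ inner in }T_\theta}P^\theta(v)\,
\KL(p^\theta_{e(v)}\,\|\,\bar p_{e(v)})\\
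&\leq2\sum_{v\text{ inner in }T}P^\circ(v)\,
\KL(p^\theta_{e(v)}\,\|\,\bar p_{e(v)})~.
\end{align*}
The values $I_e$ sum to at most $\eta$ on every path of $T$, and $P^\circ$ does
not depend on $\theta$. Hence
\[
\sum_\theta\pi_\theta D_\theta
\leq2\sum_{v\text{ inner in }T}P^\circ(v)\,I_{e(v)}\leq2\eta~.
\]
Now $\TV(P^\theta,P^\circ)$ is the sum of $(P^\theta(\ell)-P^\circ(\ell))_+$
over the leaves $\ell$ of $T$. The leaves below a node $v$ at which we cut
contribute at most $P^\theta(v)\leq2(P^\theta(v)-P^\circ(v))$. So this distance
is at most twice the corresponding distance on $T_\theta$, and Pinsker's
inequality gives $\TV(P^\theta,P^\circ)\leq\sqrt{2D_\theta}$. By Jensen's
inequality,
\[
\sum_\theta\pi_\theta\,\TV(P^\theta,P^\circ)\leq2\sqrt\eta~.
\]
Convexity then yields $\TV(P,P^\circ)\leq2\sqrt\eta$, and thus
$\sum_\theta\pi_\theta\TV(P^\theta,P)\leq4\sqrt\eta$. Finally,
\[
P^\theta(B_\theta)\leq2\bigl(P^\theta(B_\theta)-P(B_\theta)\bigr)
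\leq2\,\TV(P^\theta,P)~,
\]
so the sum in the lemma is at most $8\sqrt\eta=1/16$.
\end{proof}

The algorithm keeps a residual cost $\bar c_e\in(0,c_e]$ for each $e\in U_A$; we
put $\bar c_e:=0$ for probed elements. With $\rho:=4\Gamma t$, it uses the
following linear program. Here $x_e$ stands for the probability of probing $e$,
and $y_S$ for the probability of covering $S$.
\begin{align}
\min\quad&F(x,y):=Q\sum_{e\in U_A}\bar c_e\,x_e
+2\rho\sum_{S}\sigma_S\,(1-y_S)\notag\\
\text{s.t.}\quad&\sum_{e\in U_A}x_e\sum_{\omega\in\Omega}
p_e^{\theta(S)}(\omega)\,a_{e,\omega}\geq y_S
\quad\text{for all $S$ and all $a$ describing $P_{S,A}$,}\label{eq:cover}\\
&Q\,x_e\leq1\quad\text{for all $e\in U_A$,}\label{eq:light}\\
&x\geq0,\quad 0\leq y\leq1~.\label{eq:box}
\end{align}
Let $x^*_e:=\Pr[e\in O]$ for $e\in U_A$, still conditioned on the history. The
algorithm does not know $x^*$, and $x^*$ may violate \eqref{eq:light}. We can,
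however, relate it to the other constraints.

\begin{lemma}\label{lem:valid}
If no element is informative, there is a vector $y^*$ such that $(2x^*,y^*)$
satisfies \eqref{eq:cover} and \eqref{eq:box}, and
\[
\sum_S\sigma_S\,(1-y^*_S)\leq\Pr[C^*>t]+\frac1{16}~.
\]
\end{lemma}

\begin{proof}
Fix a user $S$ of type $\theta$. Follow $T$ until a leaf or a node of $B_\theta$
is reached, and let $B$ be the record of the observations made. Let $y^*_S$ be
the probability, given $S$, that $A\cup B$ covers $S$. If $C^*\leq t$ and the
path avoids $B_\theta$, then $A\cup B$ does cover $S$. Thus
$1-y^*_S\leq\Pr[C^*>t\mid S]+P^\theta(B_\theta)$, and the displayed inequality
follows from Lemma~\ref{lem:info}.

Every node $v$ at which we probe satisfies $P^\theta(v)\leq2P(v)$. Given $S$,
the probability of probing $e$ is therefore at most
$2\sum_{v:e(v)=e}P(v)=2x^*_e$. Moreover, given $S$, this event is independent of
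the outcome of $e$. For every valid inequality $a\cdot z\geq1$ we conclude that
\[
y^*_S\leq\E\Bigl[\sum_{(e,\omega)\in B}a_{e,\omega}\Bigm|S\Bigr]
\leq\sum_{e\in U_A}2x^*_e\sum_\omega p_e^\theta(\omega)\,a_{e,\omega}~.\qedhere
\]
\end{proof}

\paragraph{\bf Algorithm:}
We work in phases $j=1,2,\ldots$, with $t:=2^j$ and $\rho=\rho_j:=4\Gamma\,2^j$
in phase $j$. If $t\geq c(U)$, we pay for and probe all remaining elements.
Otherwise we set $\bar c_e:=c_e$ for all unprobed $e$ and repeat the following
step until the phase ends or we are stopped.
\begin{enumerate}
\item[(a)] If there is an informative element $e$, pay $\bar c_e$ and probe it.
\item[(b)] Otherwise, compute an optimal solution $(x,y)$ of the linear program
and optimal dual multipliers $u_e\geq0$ for the constraints \eqref{eq:light}. If
$u=0$, make a rounding move. If $u\neq0$, let
$s:=\min\{\bar c_e/u_e:u_e>0\}$. Make a rounding move with probability $s/(1+s)$
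and a payment move with probability $1/(1+s)$.
\end{enumerate}
In a \emph{rounding move} we select each $e\in U_A$ independently with
probability $Qx_e$. We pay the residual costs of the selected elements, probe
them, and end the phase. In a \emph{payment move} we pay $s\,u_e$ toward each
$e\in U_A$ and lower $\bar c_e$ by this amount. We then probe all elements whose
residual cost has reached zero.

\medskip
Every probed element has been paid for in full, so the payments bound the cost
of the policy. This remains true if we are stopped in the middle of a step,
since we charge for the whole step. Each step that does not end the phase probes
a new element, so a phase has at most $n+1$ steps.

\begin{lemma}\label{lem:phase}
Condition on any history with which a phase begins. Let $Z$ be the total payment
in the phase, and let $Y$ indicate that the algorithm is still active at its
end. Then
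\begin{align}
\E[Z+\rho\,Y]\leq\frac\rho2+2\rho\,\Pr[C^*>t]~.\label{eq:phase}
\end{align}
\end{lemma}

\begin{proof}
If $t\geq c(U)$, then $Y=0$ and $Z\leq t\leq\rho/2$. So let $t<c(U)$. We define
a potential $\Psi$. Between the steps of the phase, while the algorithm is
active, it is
\[
\Psi:=2Q\sum_{e\in O}\bar c_e+\frac t\eta\,H(\pi)+\frac\rho4
+2\rho\cdot\one[C^*>t]~.
\]
We set $\Psi:=0$ once the algorithm is stopped, and $\Psi:=\rho\,Y$ after a
rounding move. The initial expectation of $\Psi$ is at most
$\Gamma t+\rho/4+2\rho\Pr[C^*>t]$, which is the right-hand side of
\eqref{eq:phase}. Let the \emph{drift} of a step be the expectation, given the
history, of its payment plus the change in $\Psi$. It suffices to show that
every step has drift at most zero.

Consider first a step that is not a rounding move. The last two terms of $\Psi$
cannot increase, and neither can the first. The new distribution $\pi$ is that
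of the type given the new outcomes and the fact that the algorithm is still
active. Conditioning does not increase entropy on average, and a stopped
algorithm has potential zero. Hence the entropy term does not increase in
expectation. In case (a) it falls in expectation by at least
$(t/\eta)I_e\geq c_e\geq\bar c_e$, so the drift is at most zero.

In case (b), take $y^*$ from Lemma~\ref{lem:valid} and set
\[
\Delta:=\sum_{e\in U_A}u_e\,(2Q\,x^*_e-1)~.
\]
A payment move pays $s\sum_e u_e$ and lowers the first term of $\Psi$ by at
least $2Qs\sum_e u_ex^*_e$ in expectation. Its drift is therefore at most
$-s\Delta$.

We claim that a rounding move has drift at most $\Delta$. Let $S$ be a user with
$y_S\geq1/2$, and put $z_{e,\omega}:=2x_e\,p_e^{\theta(S)}(\omega)$. Then
$z\in P_{S,A}$ by \eqref{eq:cover}, and $L\sum_\omega z_{e,\omega}=Qx_e\leq1$ by
\eqref{eq:light}. Given $S$, the move produces the observation $(e,\omega)$ with
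probability $Lz_{e,\omega}$, independently over $e$. It thus fails to cover $S$
with probability at most $1/8$. For every user, whatever the value of $y_S$, the
failure probability is consequently at most $1/8+2(1-y_S)$. The expected payment
is $Q\sum_e\bar c_ex_e$, so payment and new potential together have expectation
at most $F(x,y)+\rho/8$. On the other hand, by Lemma~\ref{lem:valid} the
expected potential before the move is at least
\[
2Q\sum_{e\in U_A}\bar c_e\,x^*_e+\frac\rho4+2\rho\Pr[C^*>t]
\geq F(2x^*,y^*)+\frac\rho8~.
\]
By linear programming duality, every $(x',y')$ that satisfies \eqref{eq:cover}
and \eqref{eq:box} obeys
\[
F(x,y)\leq F(x',y')+\sum_{e\in U_A}u_e\,(Qx'_e-1)~.
\]
For $(x',y')=(2x^*,y^*)$ this reads $F(x,y)-F(2x^*,y^*)\leq\Delta$, which proves
the claim.

If $u=0$, then $\Delta=0$ and we are done. Otherwise the drift of the step is at
most
\[
\frac s{1+s}\cdot\Delta+\frac1{1+s}\cdot(-s\Delta)=0~.\qedhere
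\]
\end{proof}

Notice that the algorithm needs to know neither the size nor the sign of
$\Delta$. It remains to add up the phases.

\begin{theorem}\label{thm:main}
If every requirement is given with an $L$-roundable relaxation, there is a
randomized polynomial-time policy with expected cost $O(L+\log N)\cdot OPT$.
\end{theorem}

\begin{proof}
Let $V_j$ be the expected payment in phase $j$, and let $W_j$ be the probability
of being active after phase $j$, with $W_0=1$. We average \eqref{eq:phase} over
all histories that reach phase $j$. Since $\rho_j/2=\rho_{j-1}$, we get
\[
V_j+\rho_jW_j\leq\rho_{j-1}W_{j-1}+2\rho_j\Pr[C^*>2^j]~.
\]
Summing over $j$ and using $C^*>1$ gives
\begin{align}
\sum_{j\geq1}V_j\leq2\sum_{j\geq0}\rho_j\Pr[C^*>2^j]
=8\Gamma\cdot\E\Bigl[\sum_{j\geq0:\,2^j<C^*}2^j\Bigr]
\leq16\,\Gamma\cdot OPT~.\label{eq:sum}
\end{align}

There are $O(\log c(U))$ phases. The constraints \eqref{eq:cover} are vacuous
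when $y_S=0$. For $y_S>0$ they can be separated by applying the separation
algorithm for $P_{S,A}$ to the vector
$(x_ep_e^{\theta(S)}(\omega)/y_S)_{e,\omega}$. The ellipsoid method therefore
yields optimal primal and dual solutions in polynomial time
\cite[Section~6.5]{GLS88}.

Two numerical details affect only the constant. First, we estimate $I_e$ within
$\eta c_e/(4t)$ and apply (a) if the estimate is at least $3\eta c_e/(4t)$. No
informative element is missed, and an element probed in (a) has
$I_e\geq\eta c_e/(2t)$. We compensate by doubling the entropy term of $\Psi$ and
replacing $\Gamma$ by $\lceil2\Gamma\rceil$. Second, to keep the numbers short,
we round every $\bar c_e$ down to a multiple of $c_e/(2n)$ in each payment move,
before deciding which elements to probe. This can only lower $\Psi$. It waives
at most half of $c_e$ during a phase, so the cost is at most twice the payments.
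\end{proof}

\section{Roundable Requirements}

We now bound $L$ for some natural requirements. The arguments follow the usual
roundings of covering programs \cite{CFLP00,KY05} and of cut constraints
\cite{CCKK15}. We use the Chernoff bound $\Pr[X\leq\mu/2]\leq e^{-\mu/8}$ for a
sum $X$ of independent $[0,1]$-valued random variables with $\E[X]=\mu$.

A \emph{threshold} consists of values $b(e,\omega)\geq0$ and a number $K$. A
record $A$ meets it if $b(A):=\sum_{(e,\omega)\in A}b(e,\omega)\geq K$.

\begin{lemma}\label{lem:threshold}
An explicitly given conjunction of $q$ clauses, each a disjunction of at most
$k$ thresholds, has an $L$-roundable relaxation with
$L=\lceil\max\{2k,\,8\ln(8q)\}\rceil$.
\end{lemma}

\begin{proof}
Consider a clause that $A$ does not satisfy. Its thresholds $(b_i,K_i)$ have
residuals $r_i:=K_i-b_i(A)>0$. We include the inequality $a\cdot z\geq1$ with
\[
a_{e,\omega}:=\max_i\,\min\{1,\,b_i(e,\omega)/r_i\}~,
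\]
which is valid. Let $B$ be the random record in the definition of roundability,
and let $X:=\sum_{(e,\omega)\in B}a_{e,\omega}$. If $X\geq k$, then
$\sum_i b_i(B)/r_i\geq k$, so $b_i(B)\geq r_i$ for some $i$ and the clause is
satisfied. Since $\E[X]\geq L\geq2k$, we have
$\Pr[X<k]\leq e^{-L/8}\leq1/(8q)$. A union bound over the clauses finishes the
proof.
\end{proof}

The next example has exponentially many clauses. The elements are the edges of a
multigraph on $\nu\geq2$ vertices, and the outcome of an edge says whether it
works.

\begin{lemma}\label{lem:cuts}
The requirement that the edges observed to work form a $\kappa$-edge-connected
spanning subgraph has a $\lceil64\ln\nu\rceil$-roundable relaxation.
\end{lemma}

\begin{proof}
Let $z_e$ be the variable of the observation that $e$ works. For a cut $D$, let
$r_D$ be $\kappa$ minus the number of edges of $D$ that work according to $A$.
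Whenever $r_D\geq1$ we require $z(D)/r_D\geq1$. Give capacity $1$ to the edges
known to work, $0$ to the other probed edges, and $z_e$ to the unprobed ones.
The inequalities say that every cut has capacity at least $\kappa$, so they can
be separated by a minimum cut computation.

For an integer $i\geq1$, at most $\nu^{2(i+1)}\leq\nu^{4i}$ cuts have capacity
in $[i\kappa,(i+1)\kappa)$, by the cut counting theorem of Karger and Stein
\cite{KS96}. Such a cut with $r_D\geq1$ has
$z(D)\geq i\kappa-(\kappa-r_D)\geq i\,r_D$. It receives fewer than $r_D$ new
working edges with probability at most $e^{-Li/8}\leq\nu^{-8i}$. The total
failure probability is at most $\sum_{i\geq1}\nu^{-4i}\leq1/15$.
\end{proof}

\begin{corollary}
There are randomized polynomial-time policies with the following guarantees.
\begin{enumerate}
\item[(i)] $O(1+\log N)$ if every requirement is a single threshold. This
includes the requirements of generalized min-sum set cover.
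\item[(ii)] $O(\log N)$ for identifying with certainty which of $N\geq2$ product
distributions generates the outcomes, where all elements are probed if this is
impossible.
\item[(iii)] $O(d+\log N)$ for the explainable evaluation of a Boolean function
$g$ of $d$ halfspaces over binary outcomes, where $g$ is the conjunction or is
given by its truth table.
\item[(iv)] $O(\log\nu+\log N)$ for the connectivity requirements of
Lemma~\ref{lem:cuts}.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (iv) follow from Theorem~\ref{thm:main} and the two lemmas. For
(ii), take one user per type. For each other type, this user needs an
observation that has probability zero under that type. These are $N-1$ clauses
with one threshold each.

In (iii), as in \cite{GGN}, we must probe until the values of some halfspaces
are certified and these values determine $g$. Let a halfspace be
$\sum_e h_e\omega_e\geq h_0$ with integer coefficients. Its truth is certified
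when the threshold with
\[
b(e,\omega)=h_e\omega-\min\{0,h_e\},\qquad K=h_0-\sum_e\min\{0,h_e\}
\]
is met. Its falsity is certified in the same way, using
$\sum_e(-h_e)\omega_e\geq1-h_0$. For the conjunction we take one clause for each
$i$, saying that halfspace $i$ is certified true or some halfspace is certified
false. Then $q=d$ and $k=d+1$. For general $g$ we take one clause for each
partial assignment $\tau\in\{0,1,*\}^d$ that does not determine $g$. It says
that some halfspace $i$ is certified to have a value different from $\tau_i$.
This clause fails exactly if $\tau$ extends the certified values, so all clauses
hold exactly if these values determine $g$. Here $q\leq3^d$ and $k\leq2d$. In
both cases Lemma~\ref{lem:threshold} gives $L=O(d)$.
\end{proof}

\section{Submodular Requirements}

Suppose now that $S$ is covered when $f_S(A)=1$. Here $f_S$ is a monotone
submodular function on records with values in $[0,1-\varepsilon]\cup\{1\}$,
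given by a value oracle. In this case we need no linear program, because
progress toward coverage can be charged in the same way as information.

\begin{theorem}\label{thm:sub}
For monotone submodular requirements with gap $\varepsilon$, there is a
deterministic polynomial-time policy with expected cost
$O(\log(2N/\varepsilon))\cdot OPT$.
\end{theorem}

\begin{proof}
For a user $S$ not covered by $A$, let $g_S:=1-f_S(A)\in[\varepsilon,1]$, and
define
\[
a^S_{e,\omega}:=\frac{f_S(A\cup\{(e,\omega)\})-f_S(A)}{g_S}~,\qquad
G_e:=\sum_S\sigma_S\sum_\omega p_e^{\theta(S)}(\omega)\,a^S_{e,\omega}~.
\]
By submodularity, $a^S\cdot z\geq1$ is a valid inequality. We keep the phases of
Section~\ref{sec:alg}, now with $\Gamma:=(1+\ln(N/\varepsilon))/\eta$ and again
$\rho=4\Gamma t$. In a phase with $t<c(U)$ we probe elements with
$I_e+G_e\geq\eta\,c_e/t$, one at a time and recomputing these values after each
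probe. When there is no such element, the phase ends.

We verify \eqref{eq:phase}; the case $t\geq c(U)$ is as before. Let $S$ be the
actual user. While the algorithm is active, use the potential
\[
\Psi:=\frac t\eta\Bigl(H(\pi)+1+\ln\frac{g_S}\varepsilon\Bigr)+\frac\rho4
+2\rho\cdot\one[C^*>t]~,
\]
and set $\Psi:=0$ once it is stopped. Initially, $\E[\Psi]$ is at most the
right-hand side of \eqref{eq:phase}. An observation $(e,\omega)$ lowers the term
$1+\ln(g_S/\varepsilon)$ by at least $a^S_{e,\omega}$. Indeed, the term falls by
at least $1$ if the algorithm is stopped, and by $-\ln(1-a^S_{e,\omega})$
otherwise. Probing $e$ therefore lowers $\Psi$ in expectation by at least
$(t/\eta)(I_e+G_e)\geq c_e$.

If the phase ends with the algorithm still active, then no element is
informative and $G_e<\eta\,c_e/t$ for all $e\in U_A$. The proof of
Lemma~\ref{lem:valid} uses only the validity of the inequalities, so it applies
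to the vectors $a^S$. Averaging \eqref{eq:cover} over the users gives
\[
\sum_S\sigma_S\,y^*_S\leq2\sum_{e\in U_A}x^*_e\,G_e
\leq\frac{2\eta}t\sum_{e\in U_A}c_e\,x^*_e\leq2\eta~.
\]
Hence $\Pr[C^*>t]\geq1-2\eta-1/16\geq1/2$, given the history, and the expected
potential is at least $\rho$. This proves \eqref{eq:phase}, and \eqref{eq:sum}
bounds the expected cost by $16\,\Gamma\cdot OPT$. The values $I_e$ are
approximated as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
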